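# Value-Based Dynamic Partial Order Reduction with Polynomial Delay on Acyclic Architectures

Claude

*Autonomous unpublished manuscript*

## Abstract

The data-centric dynamic partial-order reduction (DPOR) of Chalupa et al. explores the observation, or reads-from, equivalence on acyclic architectures in $O(n^5)$ amortized time per class, where $n$ bounds the trace length. Later algorithms explore the value-happens-before and reads-value-from equivalences, which exploit values. Their bounds per class are polynomial only for a fixed number of processes, and both equivalences retain the causal order between reads.

We remove both limitations on acyclic architectures. We consider bounded deterministic processes under sequential consistency, with locks that are always eventually released. The *view* of a trace records only the values that each process reads and the order in which each lock is acquired. The *tagged view* adds one bit to some reads.

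1. On acyclic architectures with any number of processes, we explore exactly one maximal trace per tagged view, with worst-case delay $O(n^5)$ and working space $O(n^2)$. This equivalence is always at least as coarse as the observation equivalence, and can be exponentially coarser than all three equivalences above.
2. Without tags the delay is $O(2^d n^5)$, if any two processes write at most $d$ common variables. Under the Exponential Time Hypothesis, the exponential dependence on $d$ is necessary even for two processes.

## 1 Introduction

*Stateless model checking.* A stateless model checker verifies a concurrent program by running it under many schedules, without recording the states it has seen. Partial-order reduction groups the resulting traces into equivalence classes and runs few traces from each. The cost is the number of classes times the work per class.

*Data-centric DPOR.* Chalupa, Chatterjee, Pavlogiannis, Sinha and Vaidya [5] call two traces observation equivalent if they contain the same events and each read has the same source write. Their main theorem concerns acyclic architectures, such as pipelines, stars and trees. It explores each class once, in $O(n^5)$ amortized time, however many processes there are.

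*The remaining redundancy.* A process sees the value that it reads, but not the write that produced it. The value-happens-before (VHB) equivalence [6] and the reads-value-from (RVF) equivalence [2] exploit this. Both still distinguish traces by the causal order of their reads, and their algorithms have polynomial bounds only when the number of processes is fixed.

### 1.1 A Small Example

Throughout, $w(x,v)$ writes $v$ to $x$ and $r(x)$ reads $x$. In all examples the variables are initially $0$. Consider

$$\text{process 1: } r(y);\ w(x,0) \qquad\qquad \text{process 2: } r(x);\ w(y,0).$$

Either read can causally precede the other, or the two can be unrelated. Hence the observation, VHB and RVF equivalences each have three classes of maximal traces. Yet each process does the same thing in all of them, so one trace suffices.

### 1.2 Our Contributions

We study the view equivalence $\sim_V$ and its tagged refinement $\sim_T$, defined in Section 3. For programs without locks, $\sim_V$ identifies two traces exactly when every process has the same local run in both.

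In the table, $k$ is the number of processes and $v$ is the number of variables. The parameter $d^*\le v$ counts the variables with several writers, and $d\le d^*$ is the largest number of variables that two processes both write. Our bounds hold in the model of Section 2.

| Method | Equivalence | Architectures | Time per class |
|---|---|---|---|
| [5] | observation | acyclic | $O(n^5)$ amortized |
| [1] | observation | all | polynomial for fixed $k$ |
| [6] | VHB | all | polynomial for fixed $k$ |
| [2] | RVF | all | $k^{v}n^{O(k)}$ |
| **Theorem 3(1)** | $\sim_T$ | acyclic | $O(n^5)$ delay |
| **Theorem 3(2)** | $\sim_V$ | acyclic | $O(2^dn^5)$ delay |
| Theorem 4 | $\sim_V$ | all | $k^{d^*}n^{O(k)}$ delay |

Our main result is Theorem 3. Its first part keeps the architectures and the exponent of [5], makes the bound worst-case, and can reduce the number of classes exponentially. On the lock-free models of [6] and [2], $\sim_T$ is at least as coarse as VHB, and $\sim_V$ is at least as coarse as RVF. Theorem 2 shows that the tags and the factor $2^d$ cannot both be removed unless $\mathrm P=\mathrm{NP}$.

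## 2 Preliminaries

**Model.** We use the model of [5]. Deterministic processes $1,\dots,k$ run under sequential consistency. They read and write shared variables with fixed initial values, and they acquire and release locks. A *trace* is an execution from the initial state, and $n$ is the maximum length of a trace. We write $\mathcal T^{\max}$ for the set of maximal traces.

A variable or lock used by only one process is treated as local. Local steps are left implicit, so an *event* is an access to a shared variable or lock. A read *observes* the last preceding write to its variable, or the initialization if there is none.

A process releases only locks that it holds. As in [5, Section 2.3], we assume:

> **(L)** Every maximal trace ends with all locks free.

A process is *finished* if it has no next event. It is *blocked by* $q$ if its next event acquires a lock held by $q$. Otherwise it is *enabled*. By (L), a trace is maximal exactly when all processes are finished. We discard processes without events, so $k\le n$.

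**Architectures.** The communication graph joins two processes if they access a common variable or lock. The architecture is *acyclic* if this graph is a forest, which we assume until Section 6. Each shared variable or lock then belongs to exactly one edge.

By adding edges that carry no variables, we make the forest a tree. We root it at process $1$ and number parents before their children. *Edge $s$* is the edge between $s$ and its parent. An event is *on* the edge to which its variable or lock belongs.

**Lemma 1.** *Suppose that, after some trace, $u_0$ is unfinished and not blocked by its parent. Then there is a unique downward path $u_0,\dots,u_r$, with $r\ge0$, such that $u_j$ is blocked by $u_{j+1}$ for $j<r$ and $u_r$ is enabled.*

*Proof.* By (L), no finished process holds a lock, no process is blocked by itself, and no two processes block each other. So if $u_0$ is blocked, it is blocked by an unfinished child that is not blocked by $u_0$. Repeat the argument at that child. ∎

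**Cost measures.** A process step takes constant time, and values and addresses fit in a word. *Working space* excludes the program and one copy of its state. The *delay* bounds the time before the first output, between consecutive outputs, and after the last output.

## 3 View Equivalences

### 3.1 Views and Earlier Equivalences

**Labels.** We label each read and write of a trace with its value. We label the $j$-th acquisition of a lock with the *ticket* $j$.

In the *tagged* labelling, a read that process $p$ performs on an edge to a child also gets a tag. The tag is *own* if the read observes a write of $p$. It is *foreign* otherwise, including when the read observes the initialization. This adapts the side function of [6].

**Views.** A *history* of $p$ is a sequence of labelled events that $p$ performs when its reads return the recorded values. A *view* is a tuple $Y=(Y_1,\dots,Y_k)$ of histories. We use the following notation:

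- $y_p=|Y_p|$, and $Y_p[a]$ is the prefix of $Y_p$ of length $a$;
- $Y+e$ appends the labelled event $e$ to the history of its process;
- $Y\sqsubseteq H$ means that each $Y_p$ is a prefix of $H_p$.

Every trace has a view. Such views are *realizable*, and those of maximal traces are *final*. A realizable view determines each process's local states and next event, and the holder of each lock.

We write $t\sim_V t'$ if the traces have the same untagged view, and $t\sim_T t'$ if they have the same tagged view. Every trace extends to a maximal one, so one trace per final view visits all reachable local states. We write $\sim_O$ for the observation equivalence.

Two traces are RVF equivalent if they have the same events, the same values, and the same causal order on reads [2]. The causal order is generated by program order and observation. VHB additionally requires agreement on which reads of process $1$ observe process $1$, and on the order of conflicting events of the other processes [6].

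**Theorem 1.** *On acyclic architectures the following hold.*

1. *$\sim_O$ refines $\sim_T$, and $\sim_T$ refines $\sim_V$.*
2. *If no two processes can write the same value to the same variable, then $\sim_T$ equals $\sim_V$.*
3. *For programs without locks, VHB refines $\sim_T$ and RVF refines $\sim_V$.*

*Proof.* (1) Let $t\sim_O t'$ and induct along $t$. The value of a write is determined by the earlier reads of its process. The label of a read is determined by the write it observes. The ticket of an acquire is $1$ if it observes the initialization. Otherwise it is one more than the ticket of the critical section whose release it observes. So all labels agree. The second refinement is immediate.

(2) Under the hypothesis, a read of value $u$ from $x$ is tagged own exactly when its process has previously written $x$ and the last such write has value $u$. The untagged history determines this.

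(3) Both equivalences preserve events and values. VHB preserves the tags of process $1$ by definition. Any other tagged read accesses a variable that process $1$ does not use, and VHB preserves all conflict orders on such a variable. ∎

### 3.2 Exponential Succinctness

Repeat the code of each process in Section 1.1 $m$ times, so that $n=4m$. All reads return $0$ and all tags are foreign. Hence $\sim_T$ and $\sim_V$ have one class of maximal traces.

Now schedule the program in $m$ rounds. Round $j$ runs the $j$-th iteration of one process and then that of the other. The read of the process that goes first causally precedes the other read of that round. Thus $\sim_O$, VHB and RVF each have at least $2^{n/4}$ classes.

### 3.3 Overview of the Approach

Realizable views are harder to search than observation functions, because a read can be justified by different writes at different stages. Consider

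$$\text{process 1: } w(x,1);\ r(y) \qquad\qquad \text{process 2: } w(y,1);\ r(x);\ w(y,0).$$

There is a final view in which both reads return $0$. Its history lengths are $(2,3)$. Its prefix with lengths $(2,1)$ is realizable, but the prefix with lengths $(2,2)$ is not. So a realizable prefix cannot always be grown towards a given final view one event at a time. We also cannot search all realizable prefixes, since a final view may have $n^{\Omega(k)}$ of them.

We therefore move directly between final views. Each final view $H$ gets a canonical construction. Changing the last non-default step of this construction gives a predecessor $P$. We arrange $P$ so that the prefix at which the change was made, a vector of $k$ positions, can be recovered from $P$ and three integers. This yields a search tree that can be traversed without storing it.

## 4 Realizing Views

### 4.1 Hardness without Tags

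Gibbons and Korach [9] proved that realizing given read values is NP-hard for three processes. To delimit Theorem 3, we need a version with two processes and few classes.

**Theorem 2.** *Consider loop-free programs with two processes, Boolean variables and no locks. Let $M$ be the program size plus $|\mathcal T^{\max}/{\sim_V}|$. Unless $\mathrm P=\mathrm{NP}$, no algorithm outputs a trace from every class in time $M^{O(1)}$. Under the Exponential Time Hypothesis (ETH), none does so in time $2^{o(d)}M^{O(1)}$.*

*Proof.* Take a 3CNF formula with $m$ clauses. Use one shared variable per literal occurrence, one per clause, and two more variables $a,b$. Processes $A$ and $B$ run three phases, and each stops as soon as one of its reads returns $0$.

*Assignment phase.* Treat the formula variables in turn. Let $U$ and $\bar U$ be the positive and negative occurrences of the current one. Process $A$ writes $1$ to all of $U$ and then $0$ to all of $\bar U$. Process $B$ writes $1$ to all of $\bar U$ and then $0$ to all of $U$.

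*Barrier.* $A$ runs $w(a,1);r(b)$, and $B$ runs $w(b,1);r(a)$.

*Clause phase.* For each clause $c$ with occurrences $u_1,u_2,u_3$, the processes run

$$\begin{aligned}A:&\quad w(c,1);\ w(u_1,1);\ r(u_2);\ r(c);\ w(u_3,1),\\ B:&\quad r(u_1);\ w(c,0);\ w(u_2,1);\ r(u_3);\ w(c,1).\end{aligned}$$

We claim that the formula is satisfiable exactly when all reads return $1$ in some maximal trace.

Suppose all reads return $1$. By the barrier, both assignment phases end before any clause event. Call an occurrence *true* if its variable holds $1$ at that moment. If $u\in U$ and $\bar u\in\bar U$ were both true, the trace would contain the cycle

$$w_B(u,0)<w_A(u,1)<w_A(\bar u,0)<w_B(\bar u,1)<w_B(u,0).$$

So some assignment satisfies all true occurrences. If a clause $c$ had no true occurrence, the reads of $u_1,u_2,u_3$ would force, respectively, the three inequalities

$$w_A(c,1)<w_B(c,0)<r_A(c)<w_B(c,1).$$

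Then $r_A(c)$ would return $0$. Hence the assignment satisfies the formula.

Conversely, take a satisfying assignment. For a true formula variable run the block of $B$ before that of $A$, and for a false one do the opposite. In the barrier, run both writes first. For each clause, pick a satisfied occurrence and schedule its code as follows:

- for $u_1$: three events of $B$, all of $A$, the rest of $B$;
- for $u_2$: all of $A$, all of $B$;
- for $u_3$: two events of $A$, all of $B$, the rest of $A$.

All reads return $1$, which proves the claim.

A finished history is determined by which read, if any, returned $0$. So there are $O(m^2)$ classes, and $d=4m$. The two algorithms would decide 3SAT in time $m^{O(1)}$ and $2^{o(m)}$ respectively. ETH excludes the latter by the sparsification lemma [11]. ∎

### 4.2 Realizing Views on Acyclic Architectures

Fix either labelling. Let $p$ be the parent of $s$, and let $g,h$ be histories of $p,s$. A *witness* for $(g,h)$ is an interleaving of their events on edge $s$ in which, starting from the initial values, no held lock is acquired and every label is correct. The pair is *consistent* if it has a witness. Events on other edges play no role in this definition.

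The next lemma is the form of tree decomposition that we need. Related arguments appear in [5, 13].

**Lemma 2.** *A view is realizable exactly when its pair of histories on every edge is consistent. Given the witnesses, a realizing trace can be built in $O(n^2)$ time.*

*Proof.* A trace projects to a witness on each edge. Conversely, extend each witness to an interleaving of the two whole histories. Start with $Y_1$. For $s=2,\dots,k$, insert $Y_s$ so that its order relative to its parent's history is the chosen interleaving.

The result projects to the witness on every edge. Each variable and lock belongs to one edge, so all labels are correct and locks are respected. By determinism the result is a trace. ∎

**Lemma 3.** *For histories of total length $O(n)$, a deterministic test decides consistency and returns a witness if there is one. It uses $O(n^2)$ time and space with tags, and $O(2^dn^2)$ without tags.*

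*Proof. Without tags.* Search the graph whose nodes consist of two prefix lengths and, for each variable written by both processes, a bit naming its last writer. A node determines all current values, lock holders and ticket counts. After $O(n^2)$ preprocessing, each of its at most two outgoing steps can be checked in constant time. Witnesses are the paths from the empty prefixes to the full histories.

*With tags.* For each child event $e$ and parent event $f$ on the edge, introduce a Boolean variable meaning $e<f$. Its negation means $f<e$. We impose constraints by forbidding conjunctions. Such a constraint is a Horn clause if at most one conjunct puts a parent event before a child event.

Require that $e<f$ implies $e'<f$ and $e<f'$, where $e'$ immediately precedes $e$ and $f'$ immediately follows $f$ in the restricted histories. The solutions of these Horn clauses are exactly the interleavings.

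For each lock, check that its tickets are $1,\dots,m$, each occurring once, and that the first $m-1$ critical sections are closed. Require each of these releases to precede the next acquire. These requirements are constants or unit clauses.

Now consider a read $r$ of $x$. Let $w$ be the last earlier write to $x$ in its own history, or the initialization if there is none. The initialization precedes all events. Let $f_1,\dots,f_m$ be the other process's writes to $x$, and treat $f_0<w$ and $r<f_{m+1}$ as true. Then

$$r\text{ observes }w\iff (f_j<w)\wedge(r<f_{j+1})\text{ for some }0\le j\le m,\tag{1}$$

$$r\text{ observes }f_j\iff (w<f_j)\wedge(f_j<r)\wedge(r<f_{j+1}).\tag{2}$$

Forbid these conjunctions for every source that contradicts the label of $r$. Those in (1) give Horn clauses, and so do those in (2) when $r$ belongs to the child. When $r$ belongs to the parent, one outer conjunct of (2) can be dropped:

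- If $w$ is the initialization, the first conjunct is always true.
- Otherwise, if the tag is foreign, drop the first conjunct. The remaining two imply that $r$ observes $w$ or $f_j$, and both are forbidden.
- Otherwise the tag is own, and we drop the last conjunct. The remaining two imply that $r$ observes the child, which is forbidden.

We obtain a Horn formula of size $O(n^2)$ whose models are the witnesses. Horn formulas can be solved in linear time [8]. ∎

We write $T$ for the applicable bound, $n^2$ or $2^dn^2$, and call one use of Lemma 3 a *test*.

**Default events.** Let $Y$ be realizable and let $p$ be enabled. Take the witness that the test returns for the edge of $p$'s next event. Append that event to it, with the label it then receives. This is the *default event* $\delta(Y,p)$. By Lemma 2, $Y+\delta(Y,p)$ is realizable.

For a write, release or acquire, no other label gives a realizable view, since the value or ticket is determined by $Y$. We call these three kinds of events *non-reads*.

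**Lemma 4.** *Let $Y\sqsubseteq P$ be realizable, and let $p$ be blocked by $q$ in $Y$. Then $Y_q$ is inconsistent with $P_p[a]$ for every $y_p<a\le|P_p|$.*

*Proof.* Let the contested lock have tickets $1,\dots,m$ in $Y$. Critical section $m$ belongs to $q$ and is open in $Y_q$. Tickets are distinct in $P$, so event $y_p+1$ of $P_p$ has a larger ticket. A witness would need the release of section $m$, which is not in $Y_q$. ∎

## 5 Exploring Views with Polynomial Delay

### 5.1 Options and Completions

Let $Y$ be realizable and not final, and let $i$ be its smallest unfinished process. The parent of $i$, if any, is finished and holds no lock. So Lemma 1 gives a path from $i$ to an enabled process $c$.

We call this path the *chain* of $Y$, and $c$ its *leader*. If the next event of $c$ is on the edge to a child $q$, we call $q$ the *partner*.

**Options.** Order the labelled events $e$ for which $Y+e$ is realizable by process number. Within a process, put the default event first and the others in a fixed order of labels. We call this the *step order* at $Y$. The list $\mathrm{Opt}(Y)$ contains, in step order:

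1. all such events of the leader $c$;
2. the default event of the partner $q$, provided that $q$ exists, is enabled, and its next event is a non-read on edge $q$.

The first option is $\delta(Y,c)$. Every option except possibly the last belongs to $c$.

**Completions.** We extend realizable views to final ones in two ways.

- $\mathrm{Complete}(Y)$ repeatedly appends the first option.
- $\mathrm{Drain}(Y)$ repeatedly appends the default event of the *largest* enabled process.

Let $H_0=\mathrm{Complete}(\emptyset)$, where $\emptyset$ is the empty view.

### 5.2 Canonical Sequences

Fix a final view $H$ and a process $s$ with parent $p$. Put $A=|H_p|$ and $B=|H_s|$, and define

$$C^H_s=\{(a,b):0\le a\le A,\ 0\le b\le B,\ (H_p[a],H_s[b])\text{ is consistent}\}.$$

We call $a$ the column and $b$ the row. A *staircase* is a path in $C^H_s$ from $(0,0)$ to $(A,B)$ whose steps go one unit right or up.

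Every point of $C^H_s$ other than the origin has its left or lower neighbour in $C^H_s$. Indeed, if one of the two prefixes ends with an event off edge $s$, delete that event. Otherwise delete the last event of a witness.

We can therefore walk from $(A,B)$ to the origin inside $C^H_s$, going down whenever possible and left otherwise. The reverse of this walk is the *canonical staircase*. Let $\beta^H_s(a)$ be its lowest row in column $a$, and put $\beta^H_s(A+1)=B$. In column $a$ it occupies the rows from $\beta^H_s(a)$ to $\beta^H_s(a+1)$. We omit indices when they are clear.

**Lemma 5.**

1. *$\beta(0)=0$, and $(a,\beta(a)-1)\notin C$ for all $a\le A$.*
2. *If any staircase visits $(a,b)$, then $\beta(a)\le b$.*
3. *If $a<A$ and $\beta(a)<\beta(a+1)$, then event $a+1$ of $H_p$ is on edge $s$, and event $\beta(a+1)$ of $H_s$ is a non-read on edge $s$.*

*Proof.* Part 1 holds by construction.

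For part 2, let $\gamma(a)$ be the lowest row of the given staircase in column $a$, and put $\gamma(A+1)=B$. We show $\beta(a)\le\gamma(a)$ by downward induction. If $\beta(a+1)\le\gamma(a)$, the claim follows from $\beta(a)\le\beta(a+1)$. Otherwise $\gamma(a)<\beta(a+1)\le\gamma(a+1)$. Then column $a$ of $C$ contains all rows from $\gamma(a)$ to $\beta(a+1)$, so the walk descends at least to $\gamma(a)$.

For part 3, let $b=\beta(a+1)$. The points $(a,b-1)$ and $(a+1,b)$ are in $C$, while $(a+1,b-1)$ is not. Both events therefore affect consistency, so both are on edge $s$. If event $b$ of $H_s$ were a read, deleting it from a witness for $(a+1,b)$ would give a witness for $(a+1,b-1)$. ∎

Algorithm 1 merges the canonical staircases into the *canonical sequence* $\sigma(H)$. This sequence is an order in which to build the view. It need not itself be a trace.

```
Algorithm 1: the canonical sequence of H
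  x := (0,...,0)
  for i := 1 to k:                                  // round i
      while x_i < |H_i|: Advance(i)

  Advance(p):
      while some child s of p has x_s < β_s(x_p + 1): Advance(s)
      emit event x_p + 1 of H_p;  x_p := x_p + 1
```

The *stack* of a step lists the processes whose calls are active when its event is emitted, outermost first. It is a downward path that ends at the process of that event, which we call the *mover*.

**Lemma 6.** *The sequence $\sigma(H)$ builds $H$ through realizable views. Consider a step taken from view $Y$, and let $i$ be the smallest unfinished process of $Y$.*

1. *The stack starts at $i$. If $s$ follows $p$ on the stack, then $y_s<\beta_s(y_p+1)$ and the next event of $p$ is on edge $s$.*
2. *For $s>i$ with parent $p$ we have $y_s\ge\beta_s(y_p)$. Equality holds unless $p$ is on the stack and its next event is on edge $s$.*
3. *If $p$ is the mover, then $y_s=\beta_s(y_p+1)$ for every child $s$ of $p$.*

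*Proof.* Fix $s$ with parent $p$. Before round $s$, the counter $x_s$ changes only inside calls of $\mathrm{Advance}(p)$. By induction from $\beta_s(0)=0$, such a call made with $x_p=a$ starts with $x_s=\beta_s(a)$. It raises $x_s$ to $\beta_s(a+1)$ and then increments $x_p$. By Lemma 5(3), it changes $x_s$ only if the next event of $p$ is on edge $s$. The step under consideration belongs to round $i$, so parts 1–3 follow.

Round $s$ raises $x_s$ from $\beta_s(|H_p|)$ to $|H_s|$, with $p$ already finished. Thus $(x_p,x_s)$ follows the canonical staircase throughout. Lemma 2 gives realizability. ∎

Two distinct final views have canonical sequences that first differ at a step taken from a common view. We write $P\prec H$ if the step of $\sigma(P)$ comes first in the step order there. This lexicographic order is total.

### 5.3 Predecessors

A step of $\sigma(H)$ is a *deviation* if it is not the first option of the view from which it is taken. Let $H\ne H_0$ be final, so that $\sigma(H)$ has a deviation.

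Throughout this subsection, $f$ is the last deviation and $Y$ is the view from which it is taken. Also, $i$, $c$ and $q$ are the smallest unfinished process, the leader and the partner (if any) of $Y$. By the choice of $f$,

$$H=\mathrm{Complete}(Y+f).\tag{3}$$

**Lemma 7 (Last deviation).** *The event $f$ belongs to $\mathrm{Opt}(Y)$. Moreover, if $s>i$ has parent $p$ and is neither on the chain nor the partner, then $y_s=\beta^H_s(y_p)$.*

*Proof.* The chain and the stack of $f$ both start at $i$. By Lemma 4, a blocked process cannot be the mover. By Lemma 6(1), the process following it on the stack is the one that blocks it. So the chain is an initial part of the stack.

If $c$ is the mover, then $f\in\mathrm{Opt}(Y)$. Otherwise the stack continues with $q$, and Lemma 6 gives

$$\beta_q(y_c)\le y_q<\beta_q(y_c+1).$$

In this case $f$ moves no process of the chain. In $Y+f$, process $i$ is therefore still the smallest unfinished one, and the chain still reaches $c$. There are two possibilities.

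- *$c$ is blocked in $Y+f$.* Since $c$ was enabled in $Y$, the event $f$ acquires the lock that $c$ needs. This lock belongs to edge $q$.
- *$c$ is enabled in $Y+f$.* The next step is not a deviation, so its mover is $c$. By Lemma 6(3), $q$ has length $\beta_q(y_c+1)>y_q$ in $Y+f$. Hence $f$ is event $\beta_q(y_c+1)$ of $H_q$, and Lemma 5(3) applies.

In both cases $f$ is a non-read of $q$ on edge $q$. As $Y+f$ is realizable, $f\in\mathrm{Opt}(Y)$.

We have shown that the stack is the chain, possibly followed by $q$. Each process on it has its next event on an edge whose lower endpoint is on the chain or equals $q$. The second claim now follows from Lemma 6(2). ∎

Let $e$ be the option immediately before $f$ in $\mathrm{Opt}(Y)$. It exists because $f$ is a deviation, and it is an event of $c$. Define

$$\mathrm{pred}(H)=\mathrm{Drain}(Y+e),\qquad \mathrm{code}(H)=(c,y_c,y_q),$$

with $y_q=0$ if there is no partner. Write $P=\mathrm{pred}(H)$.

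The canonical sequence of $P$ need not pass through $Y$. The next lemma shows that it can leave $\sigma(H)$ only by an earlier step.

**Lemma 8 (Progress).** *$P\prec H$.*

*Proof.* Let $\emptyset=Y^0,\dots,Y^\tau=Y$ be the views that $\sigma(H)$ builds before $f$, and put $Y^{\tau+1}=Y+e$. Followed by the steps of Drain, these views build $P$ through realizable views. They therefore give a staircase in every $C^P_s$.

Suppose that $\sigma(P)$ and $\sigma(H)$ agree up to $Y^j$, where $j\le\tau$. Let $u$ be the process that moves from $Y^j$ to $Y^{j+1}$. It is on the stack of $\sigma(H)$ at $Y^j$: it is the mover if $j<\tau$, and it is $c$ if $j=\tau$. Lemma 5(2), applied to $P$, gives

$$\beta^P_s(y^j_u+1)\le y^j_s\quad\text{for every child }s\text{ of }u.\tag{4}$$

By Lemma 6(1), the stacks of $\sigma(P)$ and $\sigma(H)$ at $Y^j$ start at the same process and follow the same edges for as long as both continue. By (4), the stack of $\sigma(P)$ cannot continue past $u$. Its mover is thus $u$ or a proper ancestor of $u$.

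A proper ancestor has a smaller number than the mover of $\sigma(H)$, which gives $P\prec H$. If the mover is $u$, then $\sigma(P)$ reaches $Y^{j+1}$, because $Y^{j+1}\sqsubseteq P$. For $j<\tau$ the agreement then extends by one step. For $j=\tau$ the two sequences take $e$ and $f$ respectively, and $e$ comes first. ∎

To reverse pred, we must find $Y$ inside $P$. The *top run* of a nonempty finite set of integers is its maximal interval that contains its largest element. The procedure $\mathrm{Decode}(P,c,a,b)$ computes a vector $x$ as follows, and fails if a required set is empty.

1. Set $x_c=a$.
2. Move from $c$ to the root. On passing from $s$ to its parent $p$, set $x_p=\max\{a':(a',x_s)\in C^P_s\}$.
3. Let $i'$ be the smallest process on this path with $x_{i'}<|P_{i'}|$.
4. Treat each remaining process $s$, with parent $p$, in increasing order:
   - if $s<i'$, set $x_s=|P_s|$;
   - otherwise, if $p=c$ and event $a+1$ of $P_c$ is on edge $s$, set $x_s=b$;
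   - otherwise, let $x_s$ be the least element of the top run of column $x_p$ in $C^P_s$.

It returns the prefix of $P$ with lengths $x$.

**Lemma 9 (Decoding).** *$\mathrm{Decode}(P,\mathrm{code}(H))=Y$.*

*Proof.* We show that each assignment sets $x_u=y_u$, given that the earlier ones did.

In step 2 we have $(y_p,y_s)\in C^P_s$. If $p$ is a proper ancestor of $i$, it is finished in $Y$, so $y_p=|P_p|$. Otherwise $p$ is on the chain and blocked by $s$, and Lemma 4 excludes every $a'>y_p$. Thus step 2 is correct, and step 3 finds $i'=i$.

The first two cases of step 4 are correct by the definitions of $i$ and the code.

In the third case, $s>i$ is neither on the chain nor the partner. Lemmas 7 and 5(1) give $(y_p,y_s-1)\notin C^H_s$. Since $Y$ is a prefix of both $H$ and $P$,

$$(y_p,y_s-1)\notin C^P_s.\tag{5}$$

Consider the run of Drain from $Y+e$. Let $Z$ be its last view in which $p$ has the same length as in $Y+e$. Either $z_p=y_p$, or $p=c$ and the extra event $e$ is off edge $s$. In both cases, columns $z_p$ and $y_p$ of $C^P_s$ are equal. The views from $Y+e$ to $Z$ show that this column contains every row from $y_s$ to $z_s$.

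Either $Z$ is final or Drain moves $p$ next. So no process larger than $p$ is enabled in $Z$. In particular, neither $s$ nor any descendant of $s$ is enabled. By Lemma 1, $s$ is finished or blocked by $p$ in $Z$. The column then has no row above $z_s$: in the first case because $z_s=|P_s|$, and in the second by Lemma 4.

Together with (5), this shows that the top run of the column is $\{y_s,\dots,z_s\}$. Hence $x_s=y_s$. ∎

### 5.4 The Exploration

A *candidate code* for a final view $P$ is a triple $(c,a,b)$ with $0\le a<|P_c|$ and $0\le b\le n$. There are at most $n(n+1)$ of them. Algorithm 2 performs a reverse search [3], starting with $\mathrm{Explore}(H_0,\text{even})$. Its alternating output rule is due to Uno [15].

```
Algorithm 2: Explore(P, parity)
  if parity is even: output a trace realizing P
  for each candidate code (c,a,b) of P, in lexicographic order:
      Y := Decode(P,c,a,b);  e := event a+1 of P_c
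      if Y is defined, realizable and has leader c,
         and e is immediately followed by some f in Opt(Y):
          H := Complete(Y+f)
          if H ≠ H_0 and pred(H) = P and code(H) = (c,a,b):
              Explore(H, opposite parity)
  if parity is odd: output a trace realizing P
```

**Lemma 10 (Completeness and compactness).** *Explore is called exactly once on each final view, and on no other view.*

*Proof.* By Lemma 8, iterating pred from any final view terminates, and it can terminate only at $H_0$. So pred defines a tree on the final views with root $H_0$.

Suppose $\mathrm{pred}(H)=P$. In the iteration for $\mathrm{code}(H)$, Lemma 9 recovers the view $Y$ of Section 5.3. As $Y+e\sqsubseteq P$, the algorithm also recovers $e$, and hence $f$. By (3) it constructs $H$.

The last condition in the loop rejects $H$ under every other code and from every other view. Thus the recursion is a depth-first traversal of the tree. ∎

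We obtain our main result.

**Theorem 3.** *Consider an acyclic architecture in the model of Section 2, with any number of processes and maximum trace length $n$.*

1. *With tags, Algorithm 2 outputs exactly one trace from each class of $\mathcal T^{\max}/{\sim_T}$, with delay $O(n^5)$ and working space $O(n^2)$.*
2. *Without tags, it outputs exactly one trace from each class of $\mathcal T^{\max}/{\sim_V}$, with delay $O(2^dn^5)$ and working space $O(2^dn^2)$. Here $d$ is the largest number of non-lock variables written by both endpoints of an edge.*

*In particular, part 1 takes total time $O(|\mathcal T^{\max}/{\sim_T}|\cdot n^5)$, where $|\mathcal T^{\max}/{\sim_T}|\le|\mathcal T^{\max}/{\sim_O}|$.*

*Proof.* Lemmas 10 and 2 give correctness, and Theorem 1 gives the last inequality. It remains to bound the resources.

*One iteration.* Let $n_s$ be the number of events of a view on edge $s$, so that $\sum_s(n_s+1)=O(n)$. Scanning one row or column of $C_s$, or walking its canonical staircase, needs $O(n_s+1)$ tests, because events off the edge do not change the answers. So Decode and the computation of $\sigma(H)$ each use $O(n)$ tests.

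A read can return only the initial value or a value written in $Y$, so $\mathrm{Opt}(Y)$ needs $O(n)$ tests. Complete, Drain and the search for the last deviation use one test per step. Checking realizability, or constructing a trace, uses one test per edge.

The remaining work, including replaying processes, takes $O(n^3)$ time. One iteration therefore costs $O(nT)$, and a whole loop costs $O(n^3T)$ apart from recursive calls.

*Space.* No recursion stack is needed. To return from $H\neq H_0$, compute $\mathrm{pred}(H)$ and $\mathrm{code}(H)$, flip the parity, and resume with the next candidate code. We keep a constant number of views, staircases of total size $O(kn)$, and the workspace of one test. This is $O(T)$ space.

*Delay.* List the moments at which the traversal enters or leaves a node. Consecutive moments are $O(n^3T)$ time apart. They take one of four forms:

- entering a node and then its child;
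- entering and then leaving the same node;
- leaving a node and then entering its sibling;
- leaving a node and then its parent.

In each form the parity rule outputs a trace at one of the two moments. The delay is thus $O(n^3T)$. Substituting $T=n^2$ and $T=2^dn^2$ gives the two parts. ∎

By Theorem 1(2), the $O(n^5)$ bound holds for $\sim_V$ itself whenever no two processes can write the same value to the same variable. This includes all acyclic architectures whose variables have a single writer.

## 6 Cyclic Architectures

Untagged views make sense on every architecture, but Lemma 2 fails in the presence of cycles. A simpler reverse search still works if we try all prefixes instead of decoding one.

**Theorem 4.** *Consider any architecture in the model of Section 2, with $k$ processes and $d^*$ non-lock variables that have several writers. Exactly one trace from each class of $\mathcal T^{\max}/{\sim_V}$ can be output with delay and working space $k^{d^*}n^{O(k)}$.*

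*Proof.* Decide realizability, and find a realizing trace, by the graph search of Lemma 3. The nodes now consist of $k$ prefix lengths and the last writer of each of the $d^*$ variables, as in [2]. This costs $k^{d^*}n^{O(k)}$.

At a realizable view, order all realizable one-event extensions by process and label. Let $\mathrm{Complete}'$ repeatedly take the first extension. For a final $H$, let $\sigma'(H)$ be the lexicographically least sequence that builds $H$ through realizable views. It can be found in the acyclic graph of the at most $(n+1)^k$ realizable prefixes of $H$.

If $H\ne\mathrm{Complete}'(\emptyset)$, let $f$ be the last step of $\sigma'(H)$ that is not a first extension, and let it be taken from $Y$. Define the predecessor of $H$ as $P=\mathrm{Complete}'(Y)$. Some sequence building $P$ agrees with $\sigma'(H)$ up to $Y$ and then takes an earlier step. Hence $\sigma'(P)$ is smaller than $\sigma'(H)$, and the predecessors form a tree.

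We have $H=\mathrm{Complete}'(Y+f)$ and $Y\sqsubseteq P$. Use the lengths of $Y$ together with $f$ as the code of $H$. There are $n^{O(k)}$ candidate codes, each checkable in time $k^{d^*}n^{O(k)}$. Traverse the tree as in Theorem 3. ∎

## 7 Related Work

The observation equivalence and its treatment on acyclic architectures are due to Chalupa et al. [5]. Abdulla et al. [1] explore it optimally on all architectures, in polynomial time per class for fixed $k$. Mathur et al. [13] give a faster consistency check for observation functions on trees. Recent work studies counting and estimating Mazurkiewicz and observation classes [4, 16].

TruSt [12] combines optimal exploration with polynomial space for these two equivalences. Its use of a distinguished extension to avoid duplicates is a precursor of our default completion. So are the canonical-completion methods for listing maximal sets [7]. Those methods assume that a feasible set can be grown element by element into any feasible superset, which Section 3.3 shows to fail for views. The canonical staircases and Lemmas 8 and 9 take the place of that assumption.

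Classifying traces by the values read is not new. It underlies Huang's maximal causality reduction [10], which uses an SMT solver. The name view equivalence follows Singh and Sharma [14], who propose an optimal exploration for an equivalence of this kind. We know of no polynomial bound per class for either method.

**Comparison with [6] and [2].** These are the closest works. The idea that one side bit makes value constraints between two parties tractable comes from [6], and the Horn formula of Lemma 3 is a formulation of it. The last-writer search comes from [2].

Both works keep the causal order on reads, and [6] also keeps all conflict orders outside one process. We discard these orders, and on acyclic architectures we also remove $k$ from the exponent. The tagged equivalence is not in general coarser than RVF, since RVF does not record tags. The improvement over [2] is given by Theorems 3(2) and 4.

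## 8 Conclusions

On acyclic architectures, a value-based equivalence can be explored with $O(n^5)$ delay and $O(n^2)$ working space for any number of processes. Beyond the values read, it retains only the lock orders and one bit on some reads. Removing that bit costs a factor $2^d$, and under ETH an exponential factor in $d$ is unavoidable.

The results are theoretical, and we have not implemented the algorithm. Our decoding argument uses tickets through Lemma 4. Whether lock orders can also be forgotten with polynomial delay and space remains open.

## References

1. P. A. Abdulla, M. F. Atig, B. Jonsson, M. Lång, T. P. Ngo, K. Sagonas. Optimal stateless model checking for reads-from equivalence under sequential consistency. OOPSLA 2019.
2. P. Agarwal, K. Chatterjee, S. Pathak, A. Pavlogiannis, V. Toman. Stateless model checking under a reads-value-from equivalence. CAV 2021.
3. D. Avis, K. Fukuda. Reverse search for enumeration. Discrete Applied Mathematics 65, 1996.
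4. A. R. Balasubramanian et al. State space estimation for DPOR-based model checkers. arXiv:2512.23996.
5. M. Chalupa, K. Chatterjee, A. Pavlogiannis, N. Sinha, K. Vaidya. Data-centric dynamic partial order reduction. POPL 2018. arXiv:1610.01188.
6. K. Chatterjee, A. Pavlogiannis, V. Toman. Value-centric dynamic partial order reduction. OOPSLA 2019.
7. A. Conte, R. Grossi, A. Marino, L. Versari. Listing maximal subgraphs satisfying strongly accessible properties. SIAM Journal on Discrete Mathematics 33, 2019.
8. W. F. Dowling, J. H. Gallier. Linear-time algorithms for testing the satisfiability of propositional Horn formulae. Journal of Logic Programming 1, 1984.
9. P. B. Gibbons, E. Korach. Testing shared memories. SIAM Journal on Computing 26, 1997.
10. J. Huang. Stateless model checking concurrent programs with maximal causality reduction. PLDI 2015.
11. R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? Journal of Computer and System Sciences 63, 2001.
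12. M. Kokologiannakis, I. Marmanis, V. Gladstein, V. Vafeiadis. Truly stateless, optimal dynamic partial order reduction. POPL 2022.
13. U. Mathur, A. Pavlogiannis, M. Viswanathan. The complexity of dynamic data race prediction. LICS 2020.
14. S. Singh, S. Sharma. ViEqui: optimal stateless model checking based on view-equivalence. Preprint (cited from memory; no proof here depends on it).
15. T. Uno. Two general methods to reduce delay and change of enumeration algorithms. NII Technical Report, 2003.
16. M. Zhang, R. Majumdar, U. Mathur, C.-H. L. Ong. Quantifying the advantage of coarser DPOR. arXiv:2611.18069.
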